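# Self-enforcing algorithmic collusion in a pricing oligopoly with private sales and nonparametric demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n\ge2$ firms that sell substitutes at zero marginal cost. Customers have unit demand, and their valuation vectors are independent draws from an unknown distribution that is arbitrary except for an upper bound. Prices are public and sales are private. We ask whether price algorithms can learn to collude efficiently while no firm gains much from any deviation, including falsifying its sales.

Call a customer *captive* if she would accept exactly one of the products for free, and consider all markets with a captive share of at most $\kappa$. Over $T$ periods, the larger of the cartel's inefficiency and the gain from deviating has minimax order $T^{4/5}+\kappa T$, up to a factor $(\ln T)^{1/5}$ and constants depending on $n$. The upper bound rests on an identity by which a firm's rivals can audit its sales from their own. The lower bound holds for all algorithms and all ways of dividing the cartel's revenue. With publicly observed sales, $\tilde O(T^{3/4})$ is attainable for every $\kappa$. If every customer would accept every product for free, algorithms that share a random seed attain $\tilde O(T^{9/10})$ without exchanging any sales information.

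**KEYWORDS**
algorithmic collusion, captive customers, demand learning, dynamic pricing, learning equilibrium

## 1 | INTRODUCTION

### 1.1 | Background and motivation

Loots and den Boer (2023) construct a price algorithm that learns cartel prices in a logit duopoly although neither firm observes the other's sales. Each copy of the algorithm decodes its rival's sales from its rival's prices. They conclude that forbidding firms to share data does not remove the threat of algorithmic collusion.

How far this conclusion reaches depends on an incentive problem. Prices reveal the sales that a firm has *entered into its algorithm*, and these need not be the sales it has made. A firm that deletes a few transactions appears to suffer from high prices and may be awarded a larger share of the market. Every price it charges is still a genuine output of the agreed algorithm. In a small parametric model, its rivals might check its claims by extrapolating from their own data. Firms seldom know such a model.

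We therefore ask whether algorithms can learn a cartel that no member wants to cheat, with any number of firms and no parametric demand model. We determine the minimax rate at which this can be done, and we identify the type of customer that stands in the way.

### 1.2 | Legal environment

Competition law focuses on communication between firms rather than on high prices as such (Harrington, 2018). It is therefore useful to distinguish three situations: firms have verified access to each other's sales, they can make unverifiable reports, or they exchange no sales information. We treat all three. Our main algorithm reports sales through prices, which is explicit signaling, whereas the algorithm of Subsection 4.4 makes no reports. We make no claim about the legality of either.

### 1.3 | Related literature

Algorithms designed to collude are analyzed by Meylahn and den Boer (2022), Aouad and den Boer (2021), and Loots and den Boer (2023), all for duopolies. The last paper is our starting point. It proves $\tilde O(T^{3/4})$ regret in self-play, under a conjecture that different sales lead to different prices, and it leaves oligopolies open. Its main theorems do not bound the gain from arbitrary deviations. Calvano et al. (2020), Arunachaleswaran et al. (2024), and Wu and Zeevi (2026) study whether high prices arise from algorithms that were not designed to collude.

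Our incentive requirement is a quantitative form of the learning equilibrium of Brafman and Tennenholtz (2004). Tossou et al. (2019) learn the egalitarian solution of a finite two-player game with regret $\tilde\Theta(T^{2/3})$ when both rewards are public. Wiseman (2012) and Sugaya and Yamamoto (2020) prove folk theorems for players who privately learn one of finitely many states. Harrington and Skrzypacz (2011) obtain truthful sales reports in a cartel that knows its demand distribution, and Miller (2012) finds limits to robust collusion with private costs. We know of no earlier rate for self-enforcing collusion with private sales and nonparametric demand.

Several of our tools are borrowed.

- Demand is minus the gradient of consumer surplus by the Williams–Daly–Zachary theorem (McFadden, 1981). Identification of choice models from choice probabilities is also classical (e.g., Matzkin, 1993).
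- Castiglioni et al. (2026) show that a multivariate distribution function can be learned on a grid from $\tilde O(\varepsilon^{-3})$ one-bit observations. Lemma 2 adapts their result.
- Our price rounding is a variant of a discounting argument attributed to Nisan (see Chawla et al., 2007).
- We use jointly controlled lotteries (Aumann & Maschler, 1995) and replicable rounding (Impagliazzo et al., 2022).
- The imitation step in our lower bound is in the spirit of Hurwicz (1972).

### 1.4 | Contributions and insights

The table gives our bounds on the worst case of the larger of two quantities: the cartel's inefficiency and a firm's gain from deviating. Constants and logarithmic factors depend on $n$. The exponents of $T$ do not.

| Sales information | Markets | Bound |
|---|---|---|
| Private, may be reported | Captive share at most $\kappa$ | $O(T^{4/5}(\ln T)^{1/5}+\kappa T)$ (Theorem 2) |
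| Private, may be reported | Captive share at most $\kappa$ | $\Omega(T^{4/5}+\kappa T)$ (Theorem 3) |
| Publicly observed | All | $\tilde O(T^{3/4})$ (Theorem 4) |
| Private, no reports, shared seed | Nonnegative valuations | $\tilde O(T^{9/10})$ (Theorem 5) |

The first two rows are the main result. They give two insights.

First, without captive customers, keeping sales private does not prevent self-enforcing collusion. Utility maximization alone makes each firm's demand auditable by its rivals.

Second, what a data-sharing arrangement adds is *verification*, since prices already allow communication. Verification lowers the rate from $T^{4/5}$ to at most $\tilde O(T^{3/4})$ without captive customers, and from linear to sublinear with them.

### 1.5 | Organization of the paper

Section 2 presents the static model and the audit identity. Section 3 describes the dynamic model and the algorithm. Section 4 states the performance results, and Section 5 discusses their limits. Complete proofs follow the references, in Sections EC.1–EC.6.

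## 2 | COLLUSION IN A STATIC PRICING OLIGOPOLY

### 2.1 | Static model

Firm $j\in\{1,\dots,n\}$ sells one product at price $p_j\ge0$ and has zero marginal cost. A *market* $\mu$ is any probability distribution of a valuation vector $V\in(-\infty,1]^n$. The customer buys a product that maximizes $V_j-p_j$ if this maximum is nonnegative, and buys nothing otherwise. Ties between products are broken uniformly at random. Valuations may be correlated across products and may have atoms.

Let $D_j(p)$ be the probability that firm $j$ sells, and let $r_j(p):=p_jD_j(p)\in[0,1]$. Both are nondecreasing in the rivals' prices. We write $[x,z]_j$ for the price vector in which firm $j$ charges $x$ and its rivals charge $z$. Consumer surplus is
$$S(p):=\mathbb E\max\{0,V_1-p_1,\dots,V_n-p_n\}.$$

A customer is *captive* if $V_j\ge0$ for exactly one $j$. For $\kappa\in[0,1]$, let $\mathcal M_\kappa$ be the set of markets in which a customer is captive with probability at most $\kappa$. Throughout, $O(\cdot)$ hides constants that depend only on $n$, and $\tilde O(\cdot)$ also hides powers of $\ln T$.

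### 2.2 | Notion of collusion

Let $\mathcal F$ be the closed convex hull of $\{r(p):p\ge0\}$. It contains the average revenues that the firms can obtain by varying prices over time. Firm $j$'s *price-war revenue* is
$$m_j:=\sup_{x\ge0}r_j([x,0]_j).$$
Its rivals can hold it to $m_j$, and it can secure any smaller amount regardless of their prices. Our notion of collusion is the egalitarian solution (Kalai, 1977):
$$g^*:=\max_{y\in\mathcal F}\min_j\,(y_j-m_j),\qquad \psi_j:=m_j+g^*. \tag{1}$$

All firms can secure nearly $m_j$ at the same time, so $g^*\ge0$. No point of $\mathcal F$ exceeds $\psi$ in every coordinate. In a symmetric market, $\psi$ divides the full joint-monopoly revenue equally.

This notion resembles the equal-absolute-gains rule of Loots and den Boer (2023). We measure gains from price-war revenues because a static Nash equilibrium need not be unique here, or exist in pure strategies.

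### 2.3 | What a firm's sales reveal about its rivals

Let $D_j^\circ(p)$ be the probability that the customer buys from firm $j$ and is not captive. For $\mu\in\mathcal M_\kappa$ we have $D_j-\kappa\le D_j^\circ\le D_j$.

**Theorem 1.** *(a) In every market, for all $j$, $0\le a<b$, and $z\ge0$,*
$$\int_a^bD_j^\circ([x,z]_j)\,dx=\sum_{i\ne j}\int_a^b\big(D_i([2,0]_j)-D_i([x,0]_j)\big)dx+\sum_{i\ne j}z_i\int_0^1\big(D_i([b,uz]_j)-D_i([a,uz]_j)\big)du. \tag{2}$$

*(b) If $V_i\ge0$ almost surely, then for all $x\ge0$ and $z\ge0$,*
$$S([x,z]_i)=\mathbb EV_i+\int_0^1\big(1-D_i([0,z+u\mathbf 1]_i)\big)du-x\int_0^1D_i([ux,z]_i)\,du. \tag{3}$$

The right side of (2) involves only the rivals of firm $j$. To prove it, we compute one change in consumer surplus along two price paths. The second path passes through prices at which the rivals give their products away. There, every sale that firm $j$ makes to a noncaptive customer is a sale that they lose.

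## 3 | COLLUSION IN A DYNAMIC PRICING OLIGOPOLY

### 3.1 | Dynamic model

In each period $t=1,\dots,T$, the firms simultaneously choose prices $p(t)$, and one customer is drawn independently from $\mu$. Each firm observes all prices and whether it made a sale itself. A *policy* $\sigma_j$ determines firm $j$'s price from its past observations and private randomness. It may depend on $n$, $j$, $T$, and $\kappa$, but not on $\mu$.

For a profile $\sigma$, let $U_j(\sigma;\mu):=\mathbb E\sum_{t\le T}r_j(p(t))$. The *regret*, the *inefficiency*, and the *gain from deviating* are
$$R(\sigma;\mu):=\max_j\,\big(T\psi_j-U_j(\sigma;\mu)\big),$$
$$I(\sigma;\mu):=\max_{y\in\mathcal F}\min_j\,\big(Ty_j-U_j(\sigma;\mu)\big),$$
$$G(\sigma;\mu):=\max_j\sup_{\sigma_j'}\big(U_j(\sigma_j',\sigma_{-j};\mu)-U_j(\sigma;\mu)\big).$$
The deviation $\sigma_j'$ is unrestricted and may depend on $\mu$.

Inefficiency is the amount by which all firms could simultaneously do better. It presupposes no rule for dividing revenue, and (1) gives $I\le R$. We prove upper bounds for $R$ and lower bounds for $I$.

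### 3.2 | Audit-and-Collude

The algorithm learns demand from reported sales, selects a pricing plan, and audits the reports that support this plan. It has an accuracy parameter $\varepsilon\in\{1/2,1/4,1/8,\dots\}$.

#### 3.2.1 | Plans

Let $\xi$ be uniform on $(0,1)^n$. For $q\ge0$, define
$$d_j(q):=\mathbb E\,D_j(q+\varepsilon\xi),\qquad\rho_j(q):=q_jd_j(q).$$
A *plan* $\pi$ is a probability distribution on the grid $Q:=\{0,\varepsilon,\dots,1\}^n$. We put $\rho(\pi):=\sum_q\pi(q)\rho(q)$.

To *execute* $\pi$ is to charge $q+\varepsilon\xi$ with fresh draws of $q\sim\pi$ and $\xi$. The expected revenue vector $\bar r(\pi)$ then satisfies
$$\bar r(\pi)\in\mathcal F,\qquad\rho_j(\pi)\le\bar r_j(\pi)\le\rho_j(\pi)+\varepsilon. \tag{4}$$

Identity (2) reveals demand only after averaging over an interval of prices, which is why plans include noise. The noise costs little, even when demand is discontinuous.

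**Lemma 1.** *In every market:*

*(a) Some plan $\pi^*$ satisfies $|\rho_j(\pi^*)-\psi_j|\le2n\varepsilon$ for all $j$.*

*(b) For all $j$, $\;m_j-2\varepsilon\le\max_{x\in\{0,\varepsilon,\dots,1\}}\rho_j([x,0]_j)\le m_j+\varepsilon$.*

#### 3.2.2 | Learning demand

Put $\ell:=\log_2(8/\varepsilon)$ and $\delta:=\varepsilon/(3(2\ell)^n)$.

**Lemma 2.** *For each $j$, there is a deterministic adaptive procedure that asks for at most $B=O(\ell^{2n}/\varepsilon)$ values $d_j(q)$ with $q\in[0,5]^n$, whatever answers it receives. If every answer is within $\delta$ of the truth, its output $\hat d_j$ satisfies $\max_{q\in Q}|\hat d_j(q)-d_j(q)|\le\varepsilon$.*

We call such an output *accurate*. The firms answer a question about $d_j(q)$ by charging $q+\varepsilon\xi$, with fresh noise, in $\lceil\delta^{-2}\ln(2BT)\rceil$ periods and averaging firm $j$'s sales. By Hoeffding's inequality and a union bound, $\hat d_j$ is then accurate with probability at least $1-1/T$.

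#### 3.2.3 | Selecting a plan

Let $\hat\rho_j(q):=q_j\hat d_j(q)$, and let $q^j$ maximize $\hat\rho_j$ among grid points of the form $[x,0]_j$. Define
$$\hat h_j(\pi):=\hat\rho_j(\pi)-\hat\rho_j(q^j),\qquad\eta:=(2n+4)\varepsilon.$$
The pair $(\hat\pi,\hat g)$ solves the linear program
$$\max_{\pi,g}\ g\quad\text{subject to}\quad|\hat h_j(\pi)-g|\le\eta\ \text{ for all }j. \tag{5}$$
All firms break ties by the same fixed rule.

#### 3.2.4 | Auditing a firm

A firm could profit by understating what it earns under $\hat\pi$ or by overstating what it would earn in a price war. It suffices to check these two claims.

An *audit sample* for firm $j$ at $q\in Q$ is obtained as follows. Draw $\xi$ and an independent $u$ uniform on $(0,1)$, and write $q+\varepsilon\xi=[x,z]_j$. In four periods, charge
$$[2,0]_j,\qquad[x,0]_j,\qquad[q_j+\varepsilon,uz]_j,\qquad[q_j,uz]_j.$$
If $s_i^1,\dots,s_i^4$ are firm $i$'s sales in these periods, the sample is
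$$A:=\sum_{i\ne j}\Big(s_i^1-s_i^2+\frac{z_i}{\varepsilon}(s_i^3-s_i^4)\Big).$$
At most one sale occurs per period, so $|A|\le1+(1+\varepsilon)/\varepsilon\le2/\varepsilon$. By (2),
$$\mathbb EA=\mathbb E\,D_j^\circ(q+\varepsilon\xi)\in[d_j(q)-\kappa,\ d_j(q)].$$

Now draw $q\sim\hat\pi$, take samples $A$ at $q$ and $A'$ at $q^j$, and set $Z:=q_jA-q_j^jA'$. Let $\bar Z_j$ be the mean of $N:=\lceil32\varepsilon^{-4}\ln(2T)\rceil$ independent copies of $Z$. Since $|Z|\le4/\varepsilon$, Hoeffding's inequality shows that, with probability at least $1-1/T$,
$$\big|\bar Z_j-\big(\rho_j(\hat\pi)-\rho_j(q^j)\big)\big|\le\varepsilon+\kappa. \tag{6}$$

#### 3.2.5 | Complete formulation of the algorithm

The algorithm uses two kinds of auxiliary periods.

In a *lottery period*, each firm charges an independent uniform price in $[0,1)$. The fractional part of the sum is a public seed, and disjoint sets of its binary digits supply the subsequent random draws. The seed is uniform even if one firm deviates.

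In a *report period*, a firm charges $2$ if it made a sale in the previous period, and $3$ otherwise. Any price other than $2$ is read as no sale.

**Audit-and-Collude$(\varepsilon,\kappa)$**

**(A) Learn.** Hold a lottery. For each $j$, compute $\hat d_j$ from firm $j$'s reported sales, with a report period after every experimental period. Each $j$ has a fixed block of periods, and unused periods are filled with zero prices.

**(B) Select.** Solve (5). If it is infeasible, go to (E).

**(C) Audit.** Hold a new lottery. Compute $\bar Z_1,\dots,\bar Z_n$ from reported sales, again with a report period after every experimental period. If $\bar Z_j>\hat g+2\eta+\kappa$ for some $j$, go to (E).

**(D) Collude.** Execute $\hat\pi$ in every remaining period.

**(E) Price war.** Charge zero in every remaining period. This part is also entered as soon as any firm departs from its prescribed price outside a lottery or report period.

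## 4 | POLICY PERFORMANCE

### 4.1 | Performance against arbitrary deviations

**Theorem 2.** *Let $n\ge2$, $T\ge2$, and $\kappa\in[0,1]$. Let $\sigma$ be the profile in which all firms use Audit-and-Collude with $\varepsilon$ of order $(\ln T/T)^{1/5}$. There is a constant $C$, depending only on $n$, such that for every $\mu\in\mathcal M_\kappa$,*
$$R(\sigma;\mu)\le CT^{4/5}(\ln T)^{1/5},\qquad G(\sigma;\mu)\le CT^{4/5}(\ln T)^{1/5}+2\kappa T.$$

The proof allows a lying firm to steer the choice of plan in any way it can. Whatever plan results, every honest firm gains at least about $\hat g$ over its price-war revenue. The audit ensures that the liar gains at most about $\hat g$. If the liar gained much more than $g^*$, all firms would, contradicting (1).

### 4.2 | A lower bound for all algorithms

**Theorem 3.** *For every $n\ge2$, there are $c>0$ and $T_0$ such that for all $T\ge T_0$, all $\kappa\in[0,1]$, and every profile $\sigma$,*
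$$\sup_{\mu\in\mathcal M_\kappa}\max\{I(\sigma;\mu),G(\sigma;\mu)\}\ge c\,(T^{4/5}+\kappa T).$$
*The bound remains valid if the firms have shared randomness and can exchange unlimited unverifiable messages.*

The profitable deviation is simple. A firm runs its prescribed algorithm but deletes some of its sales, and switches to a safe price if this goes badly. In the markets we construct, this earns order $\varepsilon$ per period. The rivals' demand differs from what the edited data imply by only $O(\varepsilon^2)$, and only at prices that are costly to test. Detection therefore takes order $\varepsilon^{-4}$ costly periods. If the deleted sales belong to captive customers, detection is impossible.

**Corollary 1.** *A profile that does not depend on $T$ and satisfies $I=o(T)$ and $G=o(T)$ in every market of $\mathcal M_\kappa$ exists if and only if $\kappa=0$.*

### 4.3 | Performance with public sales

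**Theorem 4.** *If all sales are publicly observed, there is a profile for which $R$ and $G$ are $\tilde O(T^{3/4})$, uniformly over all markets.*

In this case the reports and the audit can be dropped.

### 4.4 | Performance without reports

Suppose that the firms' software contains a common random seed, independent of the market. Call an algorithm *silent* if it operates as follows. Each firm computes the entire next price vector from the seed and its own past sales, and charges its own coordinate. It uses its rivals' prices only to check that they match this vector. After the first mismatch, it charges zero.

**Theorem 5.** *There is a silent algorithm for which $R$ and $G$ are $\tilde O(T^{9/10})$, uniformly over all markets with $V\in[0,1]^n$. Expectations include the seed, which a deviating firm may know. If all firms follow the algorithm, then with probability $1-O(T^{-1/10})$ the whole price path equals a function of the seed and $\mu$ alone.*

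By (3), each firm can estimate every rival's demand from its own sales. Rounding these estimates on a common random grid makes them identical across firms with high probability. Nothing then needs to be decoded from prices.

## 5 | DISCUSSION

**Contributions.** Theorems 2 and 3 determine the minimax cost of learning self-enforcing collusion from private sales, up to a factor $(\ln T)^{1/5}$, for every fixed number of firms.

**The role of demand information.** In this model, a ban on verified data sharing creates a linear worst-case loss for the cartel exactly when captive customers are possible. This is a statement about a class of markets. It does not say that every market with captive customers is safe from collusion. Firms may also know a parametric form that lets them extrapolate. The logit model has captive customers and unbounded valuations, so our results do not contain those of Loots and den Boer (2023).

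**Limitations and extensions.** Our guarantee is an approximate Nash equilibrium in every market of the class. We do not show that the price war is subgame perfect or that coalitions cannot gain. The firms start together and know their labels, and the algorithm has no module that best responds to nonadopters. In asymmetric markets, $\psi$ need not give each firm more than a given static Nash equilibrium does. Our constants grow at least exponentially in $n$. We do not know whether the exponents in Theorems 4 and 5 are optimal.

## SUPPORTING INFORMATION

### EC.1 | Proof of Theorem 1

Both identities are linear in $\mu$, so we may assume that $V$ is deterministic.

Along a line $p+uv$, the surplus $S$ is the maximum of $n+1$ affine functions of $u$. Outside a finite set of values of $u$, any two of these functions that agree at $u$ are identical. At such $u$, all maximizers have the same slope, so $\frac{d}{du}S(p+uv)=-v\cdot D(p+uv)$. Hence
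$$S(p)-S(p+v)=\int_0^1v\cdot D(p+uv)\,du. \tag{7}$$

(a) If $V_i<0$ for all $i\ne j$, both sides of (2) vanish. Otherwise $D_j^\circ=D_j$, and by (7) the left side equals $S([a,z]_j)-S([b,z]_j)$.

The customer always buys something at $[x,0]_j$, and she does not buy from $j$ when $x=2$. Therefore
$$\sum_{i\ne j}\big(D_i([2,0]_j)-D_i([x,0]_j)\big)=D_j([x,0]_j).$$
The first term on the right of (2) thus equals $S([a,0]_j)-S([b,0]_j)$. By (7), the second term equals
$$\big(S([b,0]_j)-S([b,z]_j)\big)-\big(S([a,0]_j)-S([a,z]_j)\big).$$
The two terms add up to the left side.

(b) The customer always buys something when $p_i=0$, and $S([0,z+\mathbf1]_i)=V_i$. Applying (7) from $[0,z]_i$ to $[0,z+\mathbf1]_i$ shows that $S([0,z]_i)$ equals the first two terms on the right of (3). Applying it from $[0,z]_i$ to $[x,z]_i$ gives the third term. ∎

### EC.2 | Proof of Lemma 1

(a) *Step 1: rounding.* Fix $p\ge0$ and a probability vector $\alpha$. We construct $q\in Q$ with
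$$\alpha\cdot\rho(q)\ge\alpha\cdot r(p)-2n\varepsilon. \tag{8}$$
If $p_j>1$, set $q_j=1$. Otherwise, if $p_j<2n\varepsilon$, set $q_j=\varepsilon\lceil p_j/\varepsilon\rceil$. Rank the remaining products $k=1,2,\dots$ in nondecreasing order of $\alpha_jp_j$. For the product $j$ of rank $k$, set
$$q_j=\varepsilon\lfloor p_j/\varepsilon\rfloor-(2k-1)\varepsilon.$$

Moving from $p$ to $q+\varepsilon\xi$ cuts the price of rank $k$ by an amount in $((2k-2)\varepsilon,2k\varepsilon)$. The cuts are thus positive and strictly increasing in rank. Each unranked product either becomes more expensive or still costs more than $1$.

A customer who bought a ranked product $j$ now strictly prefers it to buying nothing, to every unranked product, and to every product of lower rank. She therefore buys a ranked product $i$ with $\alpha_ip_i\ge\alpha_jp_j$, and contributes $\alpha_iq_i\ge\alpha_jp_j-2n\varepsilon$ to the left side of (8). Any other customer contributed less than $2n\varepsilon$ to $\alpha\cdot r(p)$. This proves (8).

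*Step 2: minimax.* Some $y\in\mathcal F$ satisfies $y\ge\psi$. By (8), $\max_q\alpha\cdot(\rho(q)-\psi)\ge-2n\varepsilon$ for every $\alpha$. The minimax theorem gives a plan with $\rho_j(\pi)\ge y_j':=\max\{\psi_j-2n\varepsilon,0\}$ for all $j$.

*Step 3: removing slack.* In the compact set of such plans, let $\pi^*$ minimize the expected number of coordinates with $q_j<1$. Suppose that $\rho_j(\pi^*)>y_j'$ for some $j$. Since $d_j(q)=0$ when $q_j=1$, the support of $\pi^*$ contains a point $q$ with $q_j<1$. Move a small mass from $q$ to $[1,q_{-j}]_j$. This keeps $\rho_j\ge y_j'$, lowers no other $\rho_i$, and decreases the objective, which is a contradiction. Hence $\rho(\pi^*)=y'$.

(b) Let $x\ge\varepsilon$. A customer who buys from $j$ at $[x,0]_j+\varepsilon\xi$ strictly prefers $j$ to every other option at $[x-\varepsilon,0]_j$. Therefore
$$\rho_j([x,0]_j)\le xD_j([x-\varepsilon,0]_j)\le m_j+\varepsilon.$$
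The case $x=0$ is trivial.

Conversely, for a price $v\in[2\varepsilon,1]$, take $x=\varepsilon\lfloor v/\varepsilon\rfloor-\varepsilon$. Then $d_j([x,0]_j)\ge D_j([v,0]_j)$ and $x\ge v-2\varepsilon$, so $\rho_j([x,0]_j)\ge r_j([v,0]_j)-2\varepsilon$. All other prices $v$ earn at most $2\varepsilon$. ∎

### EC.3 | Proof of Lemma 2

Let $\tilde V:=V-\varepsilon\xi$. Define $X_j:=\tilde V_j$ and $X_i:=\tilde V_j-\max\{\tilde V_i,0\}$ for $i\ne j$. Ties have probability zero, so for every $q\ge0$,
$$d_j(q)=\mathbb P\big(X_j\ge q_j\text{ and }X_i\ge q_j-q_i\text{ for all }i\ne j\big).$$
Conversely, let $x\in\mathbb R^n$ have $x_j\ge0$. Since $X_i\le X_j$, we have $\mathbb P(X\ge x)=d_j(q)$ for $q_j=\max_kx_k$ and $q_i=q_j-x_i$.

On each axis, place $4/\varepsilon$ thresholds with spacing $\varepsilon$, starting at $0$ on axis $j$ and at $-1$ on the other axes. They define $4/\varepsilon$ left-closed intervals, the last of which is unbounded. Repeatedly halving this list of intervals gives dyadic blocks of $\ell$ sizes. A *box* is a product of $n$ blocks, and its *mass* is the probability that it contains $X$. We use three facts.

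1. For $q\in Q$, $d_j(q)$ is the total mass of at most $\ell^n$ disjoint boxes, because each upper tail is a disjoint union of at most $\ell$ blocks.
2. There are $\ell^n$ shapes of boxes, and distinct boxes of the same shape are disjoint.
3. By inclusion–exclusion, at most $2^n$ questions, with $q\in[0,5]^n$, determine the mass of a box to within $\delta_0:=2^n\delta=\varepsilon/(3\ell^n)$.

The procedure first estimates the mass of the largest box. It *keeps* a box if the estimate is at least $2\delta_0$. For each kept box, it estimates those of its at most $2n$ halves that have not yet been estimated.

If the answers are within $\delta$ of the truth, every kept box has mass at least $\delta_0$. By fact 2, at most $\ell^n/\delta_0$ boxes are kept. Thus at most
$$B:=2^n\lceil1+2n\ell^n/\delta_0\rceil$$
questions are asked. We stop the procedure after $B$ questions in any case.

Every box other than the largest is a half of a box with at least the same mass. By induction, every box of mass at least $3\delta_0$ is kept. Define $\hat d_j(q)$ as the sum of the estimates of the kept boxes in the decomposition of fact 1. Its error is at most $3\delta_0\ell^n=\varepsilon$. ∎

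### EC.4 | Proofs of Theorems 2 and 4

Parts (A)–(C) occupy a fixed number of periods
$$N_0=O\big(\varepsilon^{-3}\ell^{4n}\ln T+\varepsilon^{-4}\ln T\big).$$
For the stated choice of $\varepsilon$, both $N_0$ and $\eta T$ are $O(T^{4/5}(\ln T)^{1/5})$. We may assume $N_0<T$, since otherwise the theorem is trivial.

Write $h_j(\pi):=\rho_j(\pi)-m_j$. If $\hat d_j$ is accurate, Lemma 1(b) gives $|\hat\rho_j(q^j)-m_j|\le3\varepsilon$, so
$$|\hat h_j(\pi)-h_j(\pi)|\le4\varepsilon\quad\text{for every plan }\pi. \tag{9}$$
By (1) and (4),
$$\min_kh_k(\pi)\le g^*\quad\text{for every plan }\pi. \tag{10}$$
Note also that $\eta\ge8\varepsilon$.

*Step 1: all firms comply.* With probability at least $1-2n/T$, all $\hat d_j$ are accurate and (6) holds for all $j$. Work on this event.

By Lemma 1(a) and (9), the pair $(\pi^*,g^*)$ is feasible in (5). Hence $\hat g\ge g^*$, and $h_j(\hat\pi)\ge g^*-\eta-4\varepsilon$ for all $j$. This gives $\bar r_j(\hat\pi)\ge\psi_j-2\eta$. Every audit is passed, because
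$$\bar Z_j\le\hat h_j(\hat\pi)+3\varepsilon+\kappa\le\hat g+2\eta+\kappa.$$

The randomness used in (D) is independent of this event and of $\hat\pi$. For every $t\le T$, firm $j$'s expected revenue in the first $t$ periods is therefore at least
$$t\psi_j-N_0-2\eta T-2n. \tag{11}$$

*Step 2: what a deviator cannot affect.* Let firm $j$ use an arbitrary policy.

For $i\ne j$, consider the estimate $\hat d_i$ that would result if all prescribed prices in firm $i$'s block were charged. It depends only on the first seed and the customers in that block. It is therefore accurate with probability at least $1-1/T$, whatever firm $j$ does. It equals the actual estimate unless a price war has begun.

Next, condition on a history that reaches (C). The plan $\hat\pi$ and the point $q^j$ are now fixed, and the second seed is uniform. Consider the value of $\bar Z_j$ that would result if all prescribed audit prices were charged. It uses no report of firm $j$, so it satisfies (6) with conditional probability at least $1-1/T$.

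Thus, outside an event of probability at most $n/T$, reaching (D) implies that every $\hat d_i$ with $i\ne j$ is accurate and that (6) holds for $j$.

*Step 3: an accepted plan does not favor the deviator.* Suppose that (D) is reached outside this exceptional event. Whatever firm $j$ reported, $q^j$ has the form $[x,0]_j$. Lemma 1(b), inequality (6), and the passed audit give
$$h_j(\hat\pi)\le\rho_j(\hat\pi)-\rho_j(q^j)+\varepsilon\le\bar Z_j+2\varepsilon+\kappa\le\hat g+2\eta+2\varepsilon+2\kappa. \tag{12}$$
For $i\ne j$, (5) and (9) give $h_i(\hat\pi)\ge\hat g-\eta-4\varepsilon$. Hence $h_j(\hat\pi)\le\min_kh_k(\hat\pi)+4\eta+2\kappa$. By (10) and (4),
$$\bar r_j(\hat\pi)\le\psi_j+5\eta+2\kappa. \tag{13}$$

*Step 4: the deviator's total revenue.* Firm $j$ earns at most $N_0$ during (A)–(C), and at most $1$ in the period in which it first departs from a prescribed price. In each price-war period, $r_j(p(t))\le m_j\le\psi_j$.

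Firm $j$ knows the prices prescribed in (D) in advance and may use them to time its departure. Given $\hat\pi$, these price vectors $P_1,P_2,\dots$ are independent and identically distributed. Doob's inequality gives
$$\mathbb E\max_{k\le T}\Big|\sum_{s\le k}\big(r_j(P_s)-\bar r_j(\hat\pi)\big)\Big|\le\sqrt T.$$
The exceptional event contributes at most $n$. By (13), firm $j$'s expected revenue in the first $t\le T$ periods is at most
$$t\psi_j+N_0+1+(5\eta+2\kappa)T+\sqrt T+n. \tag{14}$$
Taking $t=T$ in (11) and (14) proves Theorem 2. ∎

For Theorem 4, use observed sales, omit the report periods and the audit, and retain both lotteries. The first argument of Step 2 now applies to $\hat d_j$ as well. Then (5) and (9) give $h_j(\hat\pi)\le\hat g+\eta+4\varepsilon$, which replaces (12). Thus (11) and (14) hold without the term in $\kappa$, and with $N_0=\tilde O(\varepsilon^{-3})$. Take $\varepsilon$ of order $T^{-1/4}$. ∎

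### EC.5 | Proofs of Theorem 3 and Corollary 1

In this section $\varepsilon\in(0,\varepsilon_0]$ is a parameter of the markets, where $\varepsilon_0\le1/6$ is sufficiently small in terms of $n$. Put $\theta:=1600\varepsilon$ and $\gamma:=1/1000$.

*Step 1: the markets.* Half of the customers value every product at $-1$. A quarter are *regulars* of firm 1, with the types below. Unlisted valuations equal $-1$, and $Y$ is uniform on $[1/16,1/8]$.

| Type | Valuations | Mass |
|---|---|---|
| High | $V_1=1,\ V_2=0$ | $1/16-3\varepsilon$ |
| Special | $V_1=1-\theta_1,\ V_2=Y-\theta_1$ | $3\varepsilon$ |
| Low | $V_1=1/4,\ V_2=0$ | $3/16-4(n-1)\varepsilon$ |
| Shared with $k$, for each $k\ne1$ | $V_1=3/4,\ V_k=1/4$ | $4\varepsilon$ each |

The last quarter are regulars of firm 2. They are defined by exchanging the labels 1 and 2, with parameter $\theta_2$. Let $\mu$, $\mu'$, and $\mu''$ correspond to $(\theta_1,\theta_2)=(0,0)$, $(\theta,0)$, and $(0,\theta)$. Since $\theta\le1/16$, all three markets belong to $\mathcal M_0$.

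In the *captive variant*, special customers value the other firm's product at $-1$ instead. The three markets then belong to $\mathcal M_{6\varepsilon}$. Steps 2–4 apply to both variants.

Suppose that a profile $\sigma$ satisfies
$$\max\{I,G\}\le\gamma\varepsilon T\quad\text{in each of }\mu,\ \mu',\ \mu''. \tag{15}$$
We derive a contradiction for suitable $\varepsilon$.

*Step 2: revenue bounds.* Let $H_j:=\mathbb 1\{p_j\ge1/2\}$. Firm 1's revenue from its own regulars is at most

- $p_1/4$ if $p_1\le1/4$;
- $3/64+3n\varepsilon$ if $1/4<p_1\le3/4$;
- $p_1/16$ if $3/4<p_1\le1$, and zero if $p_1>1$.

The regulars of firm 2 who are shared with firm 1 bring firm 1 at most $\varepsilon$, and only if $p_1\le1/4$ and $p_2\ge1/2$. The other regulars of firm 2 bring it at most $3\varepsilon/8$, and only if $p_1\le1/8$. A firm $k\ge3$ sells only to customers shared with it, and only if their regular firm charges at least $1/2$. In all three markets, therefore,
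$$r_1\le\tfrac1{16}+\varepsilon H_2(1-H_1)-\tfrac1{64}\mathbb 1\{p_1\le\tfrac18\},\qquad r_k\le\varepsilon(1+H_1H_2)\quad(k\ge3). \tag{16}$$
The first bound also holds with the labels 1 and 2 exchanged.

By charging just below $1/4$, firm 1 or firm 2 sells to all its regulars, whatever the other prices are. We call this a *safe price*. It secures an amount arbitrarily close to $1/16$ per period.

Normalize revenues by
$$u_j:=\frac{U_j-T/16}{\varepsilon T}\quad(j=1,2),\qquad u_k:=\frac{U_k}{\varepsilon T}\quad(k\ge3).$$
Write $u$ for their values under $\sigma$ in $\mu$, and $u'$ for their values in $\mu'$. By (16), $u_1+u_2\le1$. Exchanging the labels 1 and 2, and with them $\mu'$ and $\mu''$, we may assume that
$$u_1\le1/2. \tag{17}$$
The safe price and (15) give $u_1',u_2'\ge-\gamma$.

*Step 3: efficiency in $\mu'$.* Let $\mathbb P'$ be the law of play under $\sigma$ in $\mu'$. Under this law, define the following expected fractions of periods:

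- $b_1$, with $H_1=1$ and $H_2=0$;
- $b_2$, with $H_1=H_2=1$;
- $f$, with $p_2\le1/8$;
- $e$, with $p_1\in[1/2,1-\theta]\cup(1,\infty)$.

Put $b:=b_1+b_2$. By (16), $u_2'\le b_1-f/(64\varepsilon)$ and $u_k'\le1+b_2$ for $k\ge3$. In the periods counted by $e$, firm 1 earns at most $(1-\theta)/16=1/16-100\varepsilon$, so $u_1'\le1-100e$. Consequently,
$$f\le128\varepsilon,\qquad3e\le0.031. \tag{18}$$

We claim that
$$u_1'+3b\ge3/4-17\gamma. \tag{19}$$
If $b\ge1/4$, this follows from $u_1'\ge-\gamma$. Suppose that $b<1/4$. When all firms $k\ge3$ charge $1/4$, the normalized revenue vectors in $\mu'$ are as follows.

| $(p_1,p_2)$ | Firm 1 | Firm 2 | Each firm $k\ge3$ |
|---|---|---|---|
| $(1/4,1)$ | $1$ | $0$ | $1$ |
| $(1,1/4)$ | $-3$ | $1$ | $1$ |
| $(1,1)$ | $-3$ | $0$ | $2$ |

Mix these rows with weights $1-b-4\gamma$, $b_1+2\gamma$, and $b_2+2\gamma$. Firm 2 obtains $b_1+2\gamma\ge u_2'+2\gamma$, and each firm $k\ge3$ obtains $1+b_2+2\gamma\ge u_k'+2\gamma$. Since $I\le\gamma\varepsilon T$, firm 1 obtains at most $u_1'+\gamma$. That is, $1-4b-16\gamma\le u_1'+\gamma$. Hence $u_1'+3b\ge1-b-17\gamma$, which proves (19).

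*Step 4: in $\mu$, firm 1 prefers the prices of $\mu'$.* Define
$$\Phi_t:=\frac1{\varepsilon T}\sum_{s\le t}\Big(r_1(p(s);\mu)-\frac1{16}\Big).$$
Passing from $\mu$ to $\mu'$ affects only the special regulars of firm 1, and can only turn their purchases into no-purchases. Thus $D_1(p;\mu)\ge D_1(p;\mu')$ for all $p$. If $1-\theta<p_1\le1$ and $p_2>1/8$, the difference is exactly $3\varepsilon$. Such periods have expected fraction at least $b-e-f$. By (18) and (19),
$$\mathbb E'\Phi_T\ge u_1'+3(b-e-f)-3\theta\ge0.702-O(\varepsilon)\ge0.7.$$

Let $\tau$ be the first $t$ with $\Phi_t\le-6$, or $T$ if there is none. The increments of $\Phi$ lie in $[-1/(16\varepsilon T),\,1/T]$. Hence $\Phi_T\le1$ and $\Phi_T\le\Phi_\tau+1$. Markov's inequality for $1-\Phi_T$ gives $\mathbb P'(\Phi_\tau\le-6)\le0.3/6$. Outside this event $\Phi_\tau=\Phi_T$, so
$$\mathbb E'\Phi_\tau\ge0.65. \tag{20}$$
If $16\varepsilon T\ge1$, we also have $\Phi_\tau\in[-7,1]$.

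*Step 5: deleting sales.* In market $\mu$, let firm 1 run $\sigma_1$ on an edited record. A sale at price vector $p$ is retained with probability $D_1(p;\mu')/D_1(p;\mu)$. Let $\mathbb P$ be the resulting law of prices and recorded sales.

Given $p$, the recorded outcome is either a sale by one firm or no sale. A recorded sale by any firm other than 2 has the same probability under $\mathbb P$ and $\mathbb P'$. The probabilities of the two remaining outcomes differ by
$$\Delta(p):=D_2(p;\mu)-D_2(p;\mu').$$
In the captive variant, $\Delta=0$, and so $\mathbb P=\mathbb P'$.

In the original variant, a special regular of firm 1 stops buying from firm 2 only if $0\le Y-p_2<\theta$. Hence
$$0\le\Delta(p)\le48\varepsilon\theta\,\mathbb 1\{p_2\le1/8\}.$$
When $p_2\le1/8$, firm 2 sells with probability at least $1/4$, and no sale is recorded with probability at least $1/2$. Bounding relative entropy by the chi-squared divergence gives at most $6\Delta(p)^2$ per period.

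The same policies act on the record under both laws. Their randomness, and any messages they exchange, therefore add nothing to the relative entropy. By the chain rule and (18),
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le6(48\varepsilon\theta)^2fT=O(\varepsilon^5T).$$

*Step 6: conclusion.* In the original variant, take $\varepsilon=c_0T^{-1/5}$. For small $c_0\le\varepsilon_0$, Pinsker's inequality bounds the total variation distance between $\mathbb P$ and $\mathbb P'$ by $1/80$. For large $T$ we have $16\varepsilon T\ge1$, and (20) yields
$$\mathbb E_{\mathbb P}\Phi_\tau\ge0.65-8/80=0.55.$$
In the captive variant, for $\kappa>0$, take $\varepsilon=\varepsilon_0\kappa$. The markets then lie in $\mathcal M_\kappa$, and the same inequality holds because $\mathbb P=\mathbb P'$.

Now let firm 1 delete sales until time $\tau$ and charge a safe price afterwards. Its normalized revenue in $\mu$ is at least $\mathbb E_{\mathbb P}\Phi_\tau$, less an arbitrarily small amount. By (17), $G(\sigma;\mu)\ge0.05\,\varepsilon T$. This contradicts (15).

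Since $\mathcal M_0\subseteq\mathcal M_\kappa$, the supremum in Theorem 3 is at least $\gamma\max\{c_0T^{4/5},\varepsilon_0\kappa T\}$. ∎

*Proof of Corollary 1.* If $\kappa>0$, the three markets of the captive variant do not depend on $T$. One of them therefore has $\max\{I,G\}>\gamma\varepsilon_0\kappa T$ for infinitely many $T$.

If $\kappa=0$, run Audit-and-Collude afresh on consecutive blocks of lengths $2,4,8,\dots$, ending any price war when its block ends. Conditional on the past, (11) and (14) apply to every initial segment of a block. Summing over blocks shows that $R$ and $G$ are $O(T^{4/5}(\ln T)^{1/5})$. ∎

### EC.6 | Proof of Theorem 5

*Estimation from own sales.* Fix firms $i$ and $j$ and a point $q\in[0,5]^n$. Let $p^0$ and $p^1$ be the vector $q+\varepsilon\xi$ with its $j$th coordinate replaced by $q_j$ and $q_j+\varepsilon$, respectively. By (7),
$$d_j(q)=\varepsilon^{-1}\,\mathbb E\big[S(p^0)-S(p^1)\big].$$
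For a price vector $[x,z]_i$, draw $u$ uniformly from $(0,1)$. Let $s$ and $s'$ be firm $i$'s sales in two periods with prices $[0,z+u\mathbf1]_i$ and $[ux,z]_i$. By (3), the variable $1-s-xs'$ has mean $S([x,z]_i)-\mathbb EV_i$.

The unknown term $\mathbb EV_i$ cancels between $p^0$ and $p^1$. Four periods thus give firm $i$ an unbiased estimate of $d_j(q)$, of magnitude $O(1/\varepsilon)$, from its own sales alone.

*The algorithm.* Each firm runs its own copy of the $n$ procedures of Lemma 2, which together ask at most $nB$ questions. All random draws come from the seed. Put $\beta:=\varepsilon\delta/(nB)$.

For each question, every firm receives a block of $O(\varepsilon^{-2}\beta^{-2}\ln(B/\varepsilon))$ periods in which to average the estimates above. By Hoeffding's inequality, this suffices for its error to exceed $\beta$ with probability at most $\varepsilon/(n^2B)$. Each firm rounds its average to the nearest point of $\delta(\mathbb Z+w)$, where $w$ is a fresh common uniform shift, and uses the result as the answer.

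Unused blocks are filled with zero prices. Each firm then solves (5) and executes its plan. If (5) is infeasible, or after a mismatch of prices, it charges zero. This algorithm is silent. Its learning phase lasts
$$N_0=\tilde O(B\varepsilon^{-2}\beta^{-2})=\tilde O(\varepsilon^{-9})$$
periods.

*Agreement.* Define the *ideal run* by answering every question with the rounded true value. Its prices depend only on $\mu$ and the seed, and its estimates $\hat d_j$ are always accurate.

Each shift is independent of the question to which it is applied. A rounding boundary therefore lies within $\beta$ of the true value with probability at most $2\beta/\delta$. Consider the sales that would occur at the prices of the ideal run. By a union bound, all firms obtain the ideal answers from these sales, except with probability at most
$$nB\Big(\frac{2\beta}{\delta}+n\cdot\frac{\varepsilon}{n^2B}\Big)=3\varepsilon.$$
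Outside this event, induction over periods shows that every compliant firm follows the ideal run until some firm departs from it, and charges zero afterwards.

*Revenues.* All estimates in the ideal run are accurate. As in Step 1 of Section EC.4, its plan satisfies $\bar r_j(\hat\pi)\ge\psi_j-2\eta$. By (5) and (9), the numbers $h_k(\hat\pi)$ differ from each other by at most $2\eta+8\varepsilon\le3\eta$. Hence (10) and (4) give $\bar r_j(\hat\pi)\le\psi_j+4\eta$.

The accounting in Steps 1 and 4 of Section EC.4 now applies with exceptional probability $3\varepsilon$. It bounds both $R$ and $G$ by $O(N_0+\varepsilon T+\sqrt T)$. Taking $\varepsilon$ of order $T^{-1/10}$ proves all claims. ∎
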